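# Optimal Tuning of the FFLS-based Diffusion Adaptive Filter: Worst-Case Excess Error and Fractional Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the diffusion forgetting factor least squares (FFLS) algorithm can come to the centralized Kalman filter when its combination weights, forgetting factors and data gains are all chosen optimally. The unknown parameter is a Gaussian random walk of fixed dimension with drift variance $q$. The regressors may be generated by feedback, and at each instant their information matrices sum to the identity over the network. Consider any connected, non-complete undirected graph with diameter $D$ and fractional domination number $\gamma$. For $q\le\min\{D^{-4},1/\gamma\}$, we prove that the minimax excess mean-square error is of order $\min\{\gamma^2q,(\gamma q)^{2/3}\}$, up to a factor $\log D$. The spectral gap does not enter. With $n$ sensors and sufficiently slow drift, the order is exactly $n^2q$ on bounded-degree expanders and $n^2q\log n$ on the path, so the logarithm cannot be removed. The lower bound extends to deterministic time-varying tunings over switching non-complete digraphs, where $\gamma$ refers to the instantaneous graphs rather than their union.

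## I. Introduction

A sensor network can track a drifting parameter that none of its members could identify alone. Diffusion algorithms do this with one exchange between neighbors per sample. The designer must choose how much each sensor trusts its neighbors and how quickly it forgets, and would like to know what the best choice achieves.

Least squares versions of diffusion go back to Cattivelli et al. [1]. Battistelli and Chisci [2] showed that averaging information matrices gives a stable filter under collective observability. Xie et al. [3] proved convergence of the corresponding least squares algorithm for a constant parameter. Building on Guo's single-sensor theory [4], Gan et al. [5] introduced the diffusion FFLS algorithm studied here. They proved its stability under a cooperative excitation condition, considered switching digraphs, and suggested letting the forgetting factor differ between sensors. Their error bound has an unspecified constant depending on the graph and the tuning.

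The loss relative to a fusion center has also been investigated. Zhao and Sayed [6] compared optimized diffusion LMS with centralized LMS for small step-sizes. Carli et al. [7], the closest work in spirit, jointly optimized the consensus matrix and the gain for a scalar random walk observed by identical sensors. Qian et al. [8] showed that the gap to the centralized filter decays exponentially in the number of exchanges per sample. Uninformed sensors were studied by Tu and Sayed [9] and by Kamal et al. [10]. To our knowledge, no previous work gives a lower bound valid for all tunings of diffusion FFLS, or identifies the graph parameter that controls the optimum.

We show that this parameter is the fractional domination number $\gamma$. A fresh measurement will swamp an estimate unless the neighborhood receiving it holds a large stock of old information. If every neighborhood holds such a stock, the network holds at least $\gamma$ times as much, and old information causes lag.

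Write
$$\Psi(K,q)=\min\{Kq,\;K^{1/3}q^{2/3}\}.$$
Under the Gaussian model and the normalized cooperative excitation condition stated below, with parameter dimension $m$, our contributions are as follows.

- On every connected, non-complete undirected graph, and for $q\le\min\{D^{-4},1/\gamma\}$, the minimax excess error lies between $\Psi(\gamma^2,q)/100$ and $Cm\Psi(\gamma^2\log D,q)$, with $C$ absolute. The upper bound comes from an explicit tuning and permits feedback.
- The lower bound survives deterministic time-varying weights, gains and uncoordinated forgetting factors over switching non-complete digraphs. For time-invariant tunings and $q\le\gamma^{-4}$, constant regressors already force an excess of order $\gamma^2q$.
- For fixed $m$ and slow drift, expanders attain the lower bound and paths attain the upper bound. In this regime an expander improves on a path only by a factor $\log n$. On a star, doubly stochastic weights with a common forgetting factor and unit gains lose a factor of order at least $n^3$ in excess error.

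Section II formulates the problem and Section III describes the algorithm. Section IV proves the upper bound and Section V the lower bound. Section VI treats constant regressors and sharpness, and Section VII concludes.

## II. Problem Formulation

### A. Matrix theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for the coordinate vectors, and $M^{(k)}_{ij}$ for the entries of $M^k$. The symbol $\le$ between symmetric matrices is the semidefinite order, while $\le_e$ is the entrywise order. A stochastic matrix is nonnegative with unit row sums. Logarithms have base 2. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We use the Perron–Frobenius and Courant–Fischer theorems in their standard forms.

### B. Graph theory

Let $\mathcal G$ be a directed graph on $\mathcal V=\{1,\dots,n\}$. The set $\mathcal N_i$ consists of $i$ and the sensors that $i$ can hear. The graph is complete if every $\mathcal N_i$ equals $\mathcal V$. For $\mathcal S\subset\mathcal V$ and $x\in\mathbb R^n$, put $\mathcal N(\mathcal S)=\bigcup_{i\in\mathcal S}\mathcal N_i$ and $x(\mathcal S)=\sum_{j\in\mathcal S}x_j$. The *fractional domination number* is
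$$\gamma(\mathcal G)=\min\{x(\mathcal V):\ x\ge_e0,\ \ x(\mathcal N_i)\ge1\text{ for all }i\}.\tag{1}$$
If $\mathcal G$ is connected and undirected, with diameter $D$ and maximum degree $d_{\max}$, then
$$\max\Big\{1,\ \frac{n}{d_{\max}+1},\ \frac D3\Big\}\le\gamma\le n.\tag{2}$$
The second lower bound follows by summing the constraints. The third holds because every third vertex of a shortest path gives a family of disjoint neighborhoods.

### C. Observation model

Sensor $i$ observes
$$y_{t+1,i}=\varphi_{t,i}^T\theta_t+w_{t+1,i},\qquad \theta_{t+1}=\theta_t+\Delta\theta_t,\tag{3}$$
where $\theta_t\in\mathbb R^m$ and $1\le m\le n$. Given $q>0$, define $\mu_*\in(0,1)$ and $\sigma_*$ by
$$\mu_*^2=q(1-\mu_*),\qquad \sigma_*=\frac{\mu_*}{1-\mu_*}.\tag{4}$$
For $q\le1$ we have $\mu_*\le0.62$, $\ q/3\le\mu_*^2\le q$ and $\sqrt q\le\sigma_*\le2\sqrt q$.

The variables $w_{t,i}\sim N(0,1)$, $\Delta\theta_t\sim N(0,qI_m)$ and $\theta_0\sim N(0,\sigma_*I_m)$ are independent. Let $\mathscr Y_t$ be generated by all outputs up to time $t$ and by an auxiliary random element independent of these variables. Each $\varphi_{t,i}$ is $\mathscr Y_t$-measurable, so it may depend on past outputs.

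## III. The Tunable Distributed FFLS Algorithm

A *tuning* consists of:

- a stochastic matrix $\mathcal A=[a_{ij}]$ supported on $\mathcal G$, meaning that $a_{ij}=0$ for $j\notin\mathcal N_i$;
- forgetting factors $\alpha_i\in(0,1]$;
- data gains $\kappa_i>0$ and initial values $r_i>0$.

It is deterministic and may depend on $\mathcal G$ and $q$.

**Algorithm 1.** Start from $\hat\theta_{0,i}=0$ and $R_{0,i}=r_iI_m$. At each time $t\ge0$, sensor $i$ performs two steps.

*Step 1 (Adaptation).*
$$\bar R_{t+1,i}=\alpha_iR_{t,i}+\kappa_i\varphi_{t,i}\varphi_{t,i}^T,\qquad \bar R_{t+1,i}\bar\theta_{t+1,i}=\alpha_iR_{t,i}\hat\theta_{t,i}+\kappa_i\varphi_{t,i}y_{t+1,i}.\tag{5}$$

*Step 2 (Combination).*
$$R_{t+1,i}=\sum_ja_{ij}\bar R_{t+1,j},\qquad R_{t+1,i}\hat\theta_{t+1,i}=\sum_ja_{ij}\bar R_{t+1,j}\bar\theta_{t+1,j}.\tag{6}$$

We call a tuning *standard* if $\mathcal A$ is doubly stochastic, the $\alpha_i$ are equal, and $\kappa_i\equiv1$. This gives the algorithm of [5], with $R_{t,i}=P_{t,i}^{-1}$. A general gain simply multiplies the data of sensor $i$ by $\sqrt{\kappa_i}$.

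Section V lets the tuning vary with time, so we derive the error equation in that generality. Put $B_t=\mathcal A_t\operatorname{diag}(\alpha_{t,j})$ and $H_t=\mathcal A_t\operatorname{diag}(\kappa_{t,j})$. At time $t$, sensor $i$ gives the datum $(\varphi_{k,j},y_{k+1,j})$ and the initial condition the respective weights
$$\omega_{t,i}(k,j)=[B_{t-1}\cdots B_{k+1}H_k]_{ij},\qquad r_{t,i}=[B_{t-1}\cdots B_0r]_i.\tag{7}$$
Define
$$S_{t,i}(k)=r_{t,i}I_m+\sum_{l=0}^k\sum_j\omega_{t,i}(l,j)\varphi_{l,j}\varphi_{l,j}^T,\tag{8}$$
so that $R_{t,i}=S_{t,i}(t-1)>0$. Let $\tilde\theta_{t,i}=\theta_t-\hat\theta_{t,i}$. Iterating (5)–(6) and using $\theta_t-\theta_k=\sum_{l=k}^{t-1}\Delta\theta_l$ gives
$$R_{t,i}\tilde\theta_{t,i}=r_{t,i}\theta_0+\sum_{k=0}^{t-1}\Big[S_{t,i}(k)\Delta\theta_k-\sum_j\omega_{t,i}(k,j)\varphi_{k,j}w_{k+1,j}\Big].\tag{9}$$
For fixed $t$, the coefficients in the $k$th bracket are $\mathscr Y_k$-measurable. The brackets are therefore martingale differences in $k$, even under feedback.

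## IV. Attainable Accuracy Under a Fixed Undirected Graph

### A. Some definitions

**Definition 4.1.** Let $\theta_t^*=\mathbb E[\theta_t\mid\mathscr Y_t]$. The *worst-case excess error* of a tuning is
$$\mathcal X=\limsup_{t\to\infty}\ \sup_{\varphi}\ \max_i\ \mathbb E\|\hat\theta_{t,i}-\theta^*_t\|^2,\tag{10}$$
where the supremum is over regressors satisfying Assumption 4.2 below.

**Definition 4.2.** The *minimax excess error* $\mathcal X^*(\mathcal G,q)$ is the infimum of $\mathcal X$ over all time-invariant tunings.

### B. Assumptions

**Assumption 4.1.** The graph $\mathcal G$ is undirected, connected and not complete.

**Assumption 4.2 (Normalized Cooperative Excitation).** Almost surely,
$$\sum_{i=1}^n\varphi_{t,i}\varphi_{t,i}^T=I_m\qquad\text{for all }t\ge0.\tag{11}$$

**Remark 4.1.** Condition (11) implies the cooperative excitation condition of [5] with window length one. It fixes the total information and leaves open which sensors hold it. An individual sensor may never be excited.

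**Remark 4.2.** By induction on $t$, the law of $\theta_t$ given $\mathscr Y_t$ is $N(\theta_t^*,\sigma_*I_m)$, where $\theta_0^*=0$ and
$$\theta^*_{t+1}=\theta_t^*+\mu_*\sum_i\varphi_{t,i}(y_{t+1,i}-\varphi_{t,i}^T\theta_t^*).\tag{12}$$
Indeed, a measurement update changes the variance from $\sigma_*$ to $\sigma_*/(1+\sigma_*)=\mu_*$, and $\mu_*+q=\sigma_*$. Thus the Kalman filter is the centralized FFLS algorithm with forgetting factor $1-\mu_*$. By orthogonality,
$$\mathbb E\|\tilde\theta_{t,i}\|^2=m\sigma_*+\mathbb E\|\hat\theta_{t,i}-\theta_t^*\|^2.\tag{13}$$

### C. Main results

The first lemma converts a mixing estimate into a tracking bound. Scaling by the inverse stationary distribution is a familiar correction for unbalanced weights; see, e.g., [11].

**Lemma 4.1.** Let $\mathcal A$ be stochastic and supported on $\mathcal G$, and let $\pi$ be a positive probability vector. Suppose that, for some $C_0,\Gamma,L\ge1$,
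$$\delta_k:=\max_{i,j}\Big|\frac{a^{(k)}_{ij}}{\pi_j}-1\Big|\le C_0\Gamma k^{-1/2}e^{-k/(C_0L)},\qquad k\ge1.\tag{14}$$
Let $K=\Gamma^2\log(2L)$ and $0<q\le L^{-2}$. Put $\mu=\mu_*$ if $q\le K^{-2}$, and $\mu=\frac12(q/K)^{1/3}$ otherwise. Then, under Assumption 4.2, the tuning $\alpha_j=1-\mu$, $\kappa_j=1/\pi_j$, $r_j=1/\mu$ satisfies
$$\mathcal X\le Cm\Psi(K,q),$$
where $C$ depends only on $C_0$.

*Proof.* Constants in this proof may depend on $C_0$. Put $\alpha=1-\mu$ and $Z_k=\sum_{l\ge k}\delta_l$. By (14), $Z_k\le C\Gamma\sqrt L\,e^{-k/(2C_0L)}$, and hence
$$\sum_k\delta_k^2\le CK,\qquad Z_1^2\le C\Gamma^2L,\qquad\sum_kZ_k^2\le C\Gamma^2L^2.\tag{15}$$
The weights (7) are $r_{t,i}=\alpha^t/\mu$ and
$$\omega_{t,i}(t-k,j)=\alpha^{k-1}(1+\delta_{ij}(k)),\qquad|\delta_{ij}(k)|\le\delta_k.$$

In both cases $\mu\le0.62$ and $\mu\le(q/K)^{1/3}\le(\Gamma L)^{-2/3}$. Moreover, $\delta_k\le C_0^2\Gamma Lk^{-3/2}\le1/2$ for $k>k_0:=\lceil(2C_0^2\Gamma L)^{2/3}\rceil$. Since $\mu k_0\le C$, condition (11) gives, for $t\ge k_0$,
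$$R_{t,i}\ge\Big(\frac{\alpha^t}\mu+\frac12\sum_{k=k_0+1}^t\alpha^{k-1}\Big)I_m\ge\frac{\alpha^{k_0}}{2\mu}I_m\ge\frac c\mu I_m.\tag{16}$$

Let $\tilde\theta^c_t$ be the error of (12) with $\mu$ in place of $\mu_*$. It satisfies (9) with all $\delta_{ij}(k)$ replaced by zero and with information matrix $I_m/\mu$. Also
$$\mathbb E\|\tilde\theta^c_{t+1}\|^2=\alpha^2\,\mathbb E\|\tilde\theta^c_t\|^2+m(\mu^2+q),$$
so $\mathbb E\|\tilde\theta_t^c\|^2$ does not depend on the regressors and has a limit at most $m(\mu+q/\mu)$.

Define
$$E_k=\sum_{l=k}^t\alpha^{l-1}\sum_j\delta_{ij}(l)\varphi_{t-l,j}\varphi_{t-l,j}^T.$$
Then $\|E_k\|\le Z_k$ and $R_{t,i}=I_m/\mu+E_1$. Subtracting the two versions of (9) gives
$$M:=R_{t,i}\tilde\theta_{t,i}-\frac{\tilde\theta_t^c}\mu=\sum_{k=1}^t\Big[E_k\Delta\theta_{t-k}-\alpha^{k-1}\sum_j\delta_{ij}(k)\varphi_{t-k,j}w_{t-k+1,j}\Big].$$
The summands are orthogonal, and $\sum_j\|\varphi_{k,j}\|^2=m$. By (15) and $qL^2\le1$,
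$$\mathbb E\|M\|^2\le m\Big(q\sum_kZ_k^2+\sum_k\delta_k^2\Big)\le CmK.\tag{17}$$

If $q\le K^{-2}$, then $\tilde\theta^c_t=\theta_t-\theta_t^*$ and $\theta_t^*-\hat\theta_{t,i}=R_{t,i}^{-1}(M-E_1\tilde\theta_t^c)$. Since $L\sigma_*\le2$, (15)–(17) give
$$\mathcal X\le Cm\mu_*^2(K+\Gamma^2L\sigma_*)\le CmKq.$$
If $q>K^{-2}$, use $\tilde\theta_{t,i}=R_{t,i}^{-1}(M+\tilde\theta_t^c/\mu)$ and (13) to obtain
$$\mathcal X\le Cm(K\mu^2+\mu+q/\mu)\le CmK^{1/3}q^{2/3}.$$
In each case the bound is $Cm\Psi(K,q)$. ∎

We next construct weights satisfying (14) on an arbitrary graph. Three ingredients come from earlier work: the shortcutting of a tree tour [12], conductances proportional to subtree mass [13], and the Nash-inequality method [14]. The additional requirement here is a bound of order $\gamma$ from the very first step, with no dependence on $n$ or on the degrees.

**Lemma 4.2.** Under Assumption 4.1, there is a reversible stochastic matrix supported on $\mathcal G$ that satisfies (14) with $\Gamma=\gamma$, $L=D^2$ and an absolute constant $C_0$.

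*Proof.* **Step 1: a small, shallow backbone.** Let $x$ attain (1). Start with $\mathcal H=\emptyset$. As long as some $u$ has $x(\mathcal N_u\setminus\mathcal N(\mathcal H))>1/2$, add it to $\mathcal H$. Each addition increases $x(\mathcal N(\mathcal H))$ by more than $1/2$. The process therefore stops with $|\mathcal H|\le2\gamma$ and
$$x(\mathcal N_u\cap\mathcal N(\mathcal H))\ge1/2\qquad\text{for all }u.$$

Every vertex is within distance 2 of $\mathcal H$. Adjacent vertices thus have nearest points of $\mathcal H$ within distance 5 of each other. Hence $|\mathcal H|-1$ paths of length at most 5 join $\mathcal H$ into a connected set of at most $10\gamma$ vertices.

Walk around a spanning tree of this set from a root $o$, using at most $20\gamma$ steps. After every $D$ steps, add a shortest path of $\mathcal G$ back to $o$. The resulting set $\mathcal V_0$ has at most $30\gamma$ vertices and a spanning tree $\mathcal T$, rooted at $o$, of depth at most $2D$. Also $D\le|\mathcal V_0|+3$, so $|\mathcal V_0|\ge D/4$.

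Let $\mathcal V_1=\mathcal N(\mathcal V_0)\setminus\mathcal V_0$, and let $\mathcal V_2$ contain the remaining vertices. Each $u\in\mathcal V_2$ has $x(\mathcal N_u\cap\mathcal V_1)\ge1/2$. For each $v\in\mathcal V_1$, choose a neighbor $b(v)\in\mathcal V_0$ and put $\beta_v=2x_v+1/n$.

**Step 2: conductances.** For $b\in\mathcal V_0$, let $\mathcal T_b$ be the subtree rooted at $b$, and set
$$\Lambda_b=|\mathcal T_b|+\sum_{v:\,b(v)\in\mathcal T_b}\beta_v.$$
Then $\Lambda_o\le33\gamma$. Define symmetric conductances as follows, all others being zero:

- $g_{uv}=x_v/\big(n\,x(\mathcal N_u\cap\mathcal V_1)\big)$ for $u\in\mathcal V_2$ and $v\in\mathcal N_u\cap\mathcal V_1$;
- $g_{v,b(v)}=\beta_v$ for $v\in\mathcal V_1$;
- $g_{b,b^-}=1+\Lambda_b/D$ for $b\in\mathcal V_0\setminus\{o\}$ with parent $b^-$;
- $g_{bb}=1+\sum_{j\ne b}g_{bj}$ for $b\in\mathcal V_0$.

Put $d_i=\sum_jg_{ij}$, $\ a_{ij}=g_{ij}/d_i$ and $\pi_i=d_i/d(\mathcal V)$. Since $g_{uv}\le2x_v/n$, we have
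$$d_u=1/n,\qquad\beta_v\le d_v\le2\beta_v,\qquad d_b\ge1,\qquad a_{ij}\le d_j\tag{18}$$
for $u\in\mathcal V_2$, $v\in\mathcal V_1$, $b\in\mathcal V_0$ and all $i,j$. To check the last inequality, note that $g_{uv}\le d_ud_v$, and that every other edge has an endpoint in $\mathcal V_0$.

Each vertex lies below at most $2D$ tree edges. The tree edges meeting $\mathcal T_b$ therefore have total conductance at most $|\mathcal T_b|+2\Lambda_b\le3\Lambda_b$. Since $d_b=1+2\sum_{j\ne b}g_{bj}$, it follows that
$$d(\mathcal T_b)\le2\Lambda_b+4\cdot3\Lambda_b=14\Lambda_b,\qquad d(\mathcal V)\le C\gamma.\tag{19}$$

**Step 3: the spectrum.** The matrix $\mathcal A$ is self-adjoint for $\langle f,f'\rangle=\sum_id_if_if'_i$. Denote the associated norm by $\|\cdot\|_d$, and let
$$\mathcal Q_\pm(f)=\langle f,(I\pm\mathcal A)f\rangle=\tfrac12\sum_{i,j}g_{ij}(f_i\pm f_j)^2,\qquad N_p=\sum_{i\in\mathcal V_p}d_if_i^2.$$
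Apply $f_i^2\le2(f_i\pm f_j)^2+2f_j^2$ along the edges between successive layers. With (18), this gives $N_1\le4\mathcal Q_\pm+4N_0$ and $N_2\le2\mathcal Q_\pm+2N_1$. Hence $\|f\|_d^2\le C(\mathcal Q_\pm+N_0)$ for either sign.

The loops give $N_0\le\mathcal Q_+$. If $f_o=0$, Cauchy–Schwarz along the paths to $o$, together with (19), gives
$$N_0\le2D\sum_{b\ne o}d(\mathcal T_b)(f_b-f_{b^-})^2\le28D^2\mathcal Q_-.$$
Consequently, on the orthogonal complement of the constants, all eigenvalues of $\mathcal A$ lie in $[-1+c,\,1-c/D^2]$.

**Step 4: a uniform estimate.** By (18), $|(\mathcal Af)_i|^2\le\sum_ja_{ij}f_j^2\le\|f\|_d^2$. Put $F=\mathcal Af$. Applying this bound to $(I-\mathcal A)f$ yields
$$\|F-\mathcal AF\|_\infty\le\eta:=\sqrt{2\mathcal Q_-(f)}.$$
Let $F^{[p]}=\max_{\mathcal V_p}|F|$. Since $a_{v,b(v)}\ge1/2$,
$$F^{[2]}\le\eta+F^{[1]},\qquad F^{[1]}\le\eta+\tfrac12\big(F^{[0]}+\|F\|_\infty\big).$$
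Thus $\|F\|_\infty\le4\eta+F^{[0]}$.

On $\mathcal T$, all edge conductances and all $d_b$ are at least one. Telescoping $F^2$ along a path and using Cauchy–Schwarz gives
$$|F_b^2-F_{b'}^2|\le2\|F\|_d\sqrt{\mathcal Q_-(F)}\qquad(b,b'\in\mathcal V_0).$$
Also $\min_{\mathcal V_0}F^2\le4\|F\|_d^2/D$. Using $\|F\|_d\le\|f\|_d$ and $\mathcal Q_-(F)\le\mathcal Q_-(f)\le2\|f\|_d^2$, we conclude that
$$\|\mathcal Af\|_\infty^2\le C\Big(\|f\|_d\sqrt{\mathcal Q_-(f)}+\|f\|_d^2/D\Big).\tag{20}$$

**Step 5: decay.** Take $f=\mathcal A^{k-1}f'$, where $f'$ is a unit vector orthogonal to the constants. Step 3 gives $\|f\|_d\le Ce^{-ck/D^2}$ and
$$\mathcal Q_-(f)\le\max_{-1+c\le\lambda\le1}(1-\lambda)\lambda^{2k-2}\le C/k.$$
Because $D^{-1}e^{-ck/D^2}\le Ck^{-1/2}$, (20) implies $\|\mathcal A^kf'\|_\infty^2\le Ck^{-1/2}e^{-ck/D^2}$.

Let $\psi_{k,i}(j)=a_{ij}^{(k)}/d_j-1/d(\mathcal V)$. This function is orthogonal to the constants and satisfies $\langle\psi_{k,i},f'\rangle=(\mathcal A^kf')_i$. Hence $\|\psi_{k,i}\|_d^2\le Ck^{-1/2}e^{-ck/D^2}$. Reversibility gives $\psi_{k+l,i}(j)=\langle\psi_{k,i},\psi_{l,j}\rangle$. Splitting the time into two nearly equal parts, we obtain
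$$|\psi_{k,i}(j)|\le Ck^{-1/2}e^{-ck/D^2}$$
for $k\ge2$. For $k=1$ the same bound follows from (18). Multiplication by $d(\mathcal V)\le C\gamma$ proves (14). ∎

**Theorem 4.1.** Under Assumptions 4.1 and 4.2, for $0<q\le D^{-4}$,
$$\mathcal X^*(\mathcal G,q)\le Cm\Psi(\gamma^2\log D,q).$$
A tuning with a common forgetting factor achieves this bound.

*Proof.* Combine Lemmas 4.1 and 4.2. Since $D\ge2$, we have $\log(2D^2)\le3\log D$. ∎

## V. Limits of Tuning over Switching Directed Networks

We now allow a deterministic sequence of digraphs $\mathcal G_t$, with neighborhoods $\mathcal N_{t,i}$, and a deterministic time-varying tuning supported on it.

Given a deterministic sequence of sensors $j_0,j_1,\dots$, define its *relay regressors* as follows. At time $k$, sensor $j_k$ has regressor $e_1$. The first $m-1$ other sensors have $e_2,\dots,e_m$, and the rest have zero. Then (11) holds and all information matrices are diagonal.

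Let $s_{t,i}$ be the $(1,1)$ entry of $R_{t,i}$. It depends only on $j_0,\dots,j_{t-1}$. For fixed $(t,i)$, put
$$h_k=\frac{\omega_{t,i}(t-k,j_{t-k})}{s_{t,i}},\qquad\tau_k=1-\sum_{l=1}^kh_l.$$
Thus $h_k$ is the share given to the datum of age $k$, and $\tau_k$ is the share given to everything older. For the Kalman filter these shares are $h_k^*=\mu_*(1-\mu_*)^{k-1}$ and $\tau_k^*=(1-\mu_*)^k$.

**Lemma 5.1.** For relay regressors,
$$\mathbb E\|\hat\theta_{t,i}-\theta_t^*\|^2\ge\sum_{k=1}^t(h_k-h_k^*)^2+q\sum_{k=0}^{t-1}(\tau_k-\tau_k^*)^2.\tag{21}$$

*Proof.* By (9), the first coordinate of $\tilde\theta_{t,i}$ is
$$\tau_te_1^T\theta_0+\sum_{k=1}^t\big(\tau_{k-1}e_1^T\Delta\theta_{t-k}-h_kw_{t-k+1,j_{t-k}}\big).$$
The Kalman error has the same form with starred coefficients. Subtract and use independence. ∎

**Theorem 5.1.** Suppose that no $\mathcal G_t$ is complete and that $\gamma(\mathcal G_t)\ge\gamma\ge1$ for all $t$. For every $q>0$ and every deterministic time-varying tuning,
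$$\mathcal X\ge\frac1{100}\min\{\gamma^2q,\ (\gamma q)^{2/3},\ 1\}.$$

*Proof.* We may assume $\mathcal X<1/16$. Fix $\chi$ with $\mathcal X<\chi<1/16$. There is $t_0\ge1$ such that the right side of (21) is at most $\chi$ for all $t\ge t_0$, all $i$ and all relay sequences.

Choosing $i$ and $j_{t-1}\notin\mathcal N_{t-1,i}$ gives $h_1=0$. Hence $\mu_*\le\sqrt\chi<1/4$. It follows that every relay sequence, at every sensor and every $t\ge t_0$, satisfies
$$h_1\le2\sqrt\chi<1/2.$$

*Every neighborhood stores old information.* Fix $k\ge t_0$ and any $j_0,\dots,j_{k-1}$. Put $u_{k,j}=\alpha_{k,j}s_{k,j}/\kappa_{k,j}$. Then
$$s_{k+1,i}=[H_k]_{i,j_k}+\sum_j[H_k]_{ij}u_{k,j}.$$
Given $i$, choose $j_k$ to maximize $[H_k]_{ij}$. The share $h_1$ at $(k+1,i)$ is then at least $1/(1+u_k(\mathcal N_{k,i}))$. Therefore
$$u_k(\mathcal N_{k,i})\ge\frac1{2\sqrt\chi}-1\ge\frac1{4\sqrt\chi}.$$
The vector $u_k$ does not depend on $j_k$, so this holds for all $i$ simultaneously. By (1), for every relay history,
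$$u_k(\mathcal V)\ge\frac1\nu,\qquad\text{where }\ \nu:=\frac{4\sqrt\chi}\gamma<1.\tag{22}$$

*Stored information causes lag.* Now fix $(t,i)$, and choose each $j_k$ to minimize $\omega_{t,i}(k,\cdot)$. For $t_0\le k<t$, the $(1,1)$ entry of $S_{t,i}(k-1)$ is
$$\sum_j[B_{t-1}\cdots B_k]_{ij}s_{k,j}=\sum_j\omega_{t,i}(k,j)u_{k,j}\ge\frac{\omega_{t,i}(k,j_k)}\nu.$$
With $l=t-k$, this says $h_l\le\nu\tau_l$, or $\tau_{l-1}\le(1+\nu)\tau_l$. Hence
$$\tau_l\ge(1-\nu)^l,\qquad0\le l\le t-t_0.\tag{23}$$

If $\nu\ge\mu_*/2$, then $\chi\ge\gamma^2\mu_*^2/64\ge3\gamma^2q/256$.

If $\nu<\mu_*/2$, insert (23) into (21) and let $t\to\infty$. The triangle inequality in $\ell^2$ and the bound $\mu_*(2-\mu_*)\ge7\nu/2$ give
$$\chi\ge q\sum_{l\ge0}\big((1-\nu)^l-(1-\mu_*)^l\big)^2\ge q\Big(\frac1{\sqrt{2\nu}}-\frac1{\sqrt{7\nu/2}}\Big)^2\ge\frac q{36\nu}=\frac{\gamma q}{144\sqrt\chi}.$$
Thus $\chi\ge(\gamma q)^{2/3}/28$. Let $\chi\downarrow\mathcal X$ to finish the proof. ∎

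**Remark 5.1.** Suppose that $n\ge3$ and that each sensor talks to at most one partner at a time. Then Theorem 5.1 applies with $\gamma=n/2$, even when the union of the graphs is complete.

Theorems 4.1 and 5.1 together answer our question.

**Theorem 5.2.** Under Assumptions 4.1 and 4.2, for $0<q\le\min\{D^{-4},1/\gamma\}$,
$$\frac1{100}\Psi(\gamma^2,q)\le\mathcal X^*(\mathcal G,q)\le Cm\Psi(\gamma^2\log D,q).\tag{24}$$

**Remark 5.2.** Fix $m$ and $q\le1/\gamma$. The centralized error is of order $\sqrt q$. By Theorem 5.1, staying within a constant factor of it requires $q=O(\gamma^{-4})$. By Theorem 4.1 and (2), $q\le c(\gamma^2\log D)^{-2}$ suffices.

Communication delay does not explain this loss. If raw data were relayed, each sensor could compute $\theta^*_{t-D+1}$, whose excess error is only $m(D-1)q$.

**Corollary 5.1.** Let Assumptions 4.1 and 4.2 hold. Suppose that $\mathcal G$ supports a symmetric stochastic matrix whose eigenvalues on the orthogonal complement of the constants have modulus at most $\varsigma<1$. For $0<q\le1/n$,
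$$c\,\Psi(n^2,q)\le\mathcal X^*(\mathcal G,q)\le Cm\Psi(n^2,q),$$
where $c$ depends only on $d_{\max}$ and $C$ only on $\varsigma$. A standard tuning achieves the upper bound.

*Proof.* The lower bound follows from Theorem 5.1 and (2). For the upper bound, $\delta_k\le n\varsigma^k$, so Lemma 4.1 applies with $\Gamma=n$ and $L=1$. Dividing all $\kappa_j$ and $r_j$ by $n$ leaves the estimates unchanged and makes the tuning standard. ∎

## VI. Constant Regressors and Sharpness

The proof of Theorem 5.1 moves the informative sensor. We now show that, for slow drift and time-invariant tunings, this is unnecessary. Define
$$\mathcal X^\circ=\max_{i,j}\ \limsup_{t\to\infty}\mathbb E\|\hat\theta_{t,i}-\theta_t^*\|^2,$$
where the regressors are those of the constant relay sequence $j_k\equiv j$. Clearly $\mathcal X^\circ\le\mathcal X$.

The next lemma applies the classical correction of an approximate idempotent in a Banach algebra to an entrywise norm.

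**Lemma 6.1.** Let $X$ have positive entries and satisfy $\frac{15}{16}X\le_eX^2\le_e\frac{17}{16}X$. Then there are positive vectors $u,v$ with $v^Tu=1$ such that
$$\tfrac34X\le_euv^T\le_e\tfrac54X,$$
and $uv^T$ commutes with every matrix that commutes with $X$.

*Proof.* The norm $\|Y\|_X=\max_{ij}|Y_{ij}|/X_{ij}$ satisfies $\|YY'\|_X\le\frac{17}{16}\|Y\|_X\|Y'\|_X$. For $Y=X^2-X$ we therefore have $\|Y^k\|_X\le\frac{16}{17}(\frac{17}{256})^k$. The binomial series $(I+4Y)^{-1/2}=I+U$ converges, with
$$\|U\|_X\le\tfrac{16}{17}\big((1-\tfrac{17}{64})^{-1/2}-1\big)<0.16.$$
Since $(2X-I)^2=I+4Y$, the matrix $\Pi=\frac12I+(X-\frac12I)(I+U)$ is idempotent. Moreover,
$$\|\Pi-X\|_X=\|(X-\tfrac12I)U\|_X\le\big(\tfrac{17}{16}+\tfrac12\big)\,0.16=\tfrac14.$$
Thus $\Pi$ has positive entries. By Perron's theorem its eigenvalue 1 is simple, so $\Pi=uv^T$ with $u,v$ positive and $v^Tu=1$. The commutation property holds because $\Pi$ is a limit of polynomials in $X$. ∎

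**Lemma 6.2.** Let $q\le1$, and suppose that a time-invariant tuning has $\mathcal X^\circ\le400^{-2}\sqrt q$. Then there is an irreducible stochastic matrix $Q$ supported on $\mathcal G$, with stationary distribution $\pi$, such that
$$\sum_{k=1}^N\Big(\frac{Q^{(k)}_{ij}}{\pi_j}\Big)^2\le C\Big(\frac{\mathcal X^\circ}q+N\Big)\tag{25}$$
for all $i,j$ and all integers $1\le N\le q^{-1/2}$. If the forgetting factors are equal, then $Q=\mathcal A$.

*Proof.* Let $B=\mathcal A\operatorname{diag}(\alpha_j)$, with spectral radius $\rho\le1$. The weights are $\omega_{t,i}(t-k,j)=B^{(k)}_{ij}\kappa_j/\alpha_j$.

If $B$ is reducible, some pair $(i,j)$ has $\tau_k\equiv1$. If $B$ is irreducible and $\rho=1$, then $B=\mathcal A$ and the weights are bounded with divergent sum, so $\tau_k\to1$ for each $k$ as $t\to\infty$. In either case (21) gives $\mathcal X^\circ=\infty$. Hence $B$ is irreducible and $\rho<1$.

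The matrix $W=\sum_{k\ge1}B^k$ therefore has positive entries. As $t\to\infty$, the shares converge to
$$h_k^{ij}=B^{(k)}_{ij}/W_{ij},\qquad\tau_k^{ij}=[B^kW]_{ij}/W_{ij}.$$
By (21) and Fatou's lemma,
$$\sum_k(h_k^{ij}-h_k^*)^2\le\mathcal X^\circ,\qquad\sum_k(\tau_k^{ij}-\tau_k^*)^2\le\frac{\eta^2}{\mu_*},\qquad\eta:=\frac1{400}.\tag{26}$$

Put $T=\sum_{k\ge1}\tau_k^*=1/\sigma_*$ and $J=\lceil8/\mu_*\rceil$. By (26), some $k\in(J,2J]$ has $|\tau_k^{ij}-\tau_k^*|\le\eta$. Monotonicity gives $\tau_{2J}^{ij}\le\zeta:=e^{-8}+\eta$ for all $i,j$. Thus $B^{2J}W\le_e\zeta W$, and so $\tau^{ij}_{k+2J}\le\zeta\tau^{ij}_k$.

Cauchy–Schwarz and (26) also give
$$\Big|\sum_{k=1}^{2J}(\tau_k^{ij}-\tau_k^*)\Big|\le\frac{\sqrt{18}\,\eta}{\mu_*}\le12\eta T.$$
Consequently,
$$(1-e^{-16}-12\eta)T\le\sum_{k\ge1}\tau_k^{ij}=\frac{[W^2]_{ij}}{W_{ij}}\le\frac{1+12\eta}{1-\zeta}\,T.$$

Lemma 6.1 now applies to $X=W/T$. Since $B$ commutes with $uv^T$, the positive vectors $u$ and $v$ are its right and left Perron vectors. Set
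$$Q_{ij}=\frac{B_{ij}u_j}{\rho u_i},\qquad\pi_j=u_jv_j.$$
Then $Q$ is stochastic with stationary distribution $\pi$, and $Q=\mathcal A$ when the $\alpha_j$ are equal.

From $W\ge_e\frac45Tuv^T$ we get $\rho/(1-\rho)\ge\frac45T$. Hence $\rho^{-1}\le1+3\sqrt q$, and $\rho^k\ge e^{-3}$ for $k\le q^{-1/2}$. For such $k$, the bound $W\le_e\frac43Tuv^T$ gives
$$h_k^{ij}\ge\frac{3\rho^k}{4T}\,\frac{Q_{ij}^{(k)}}{\pi_j}\ge c\sqrt q\,\frac{Q_{ij}^{(k)}}{\pi_j}.$$
Finally, (26) and $h_k^*\le\sqrt q$ imply $\sum_{k\le N}(h_k^{ij})^2\le2\mathcal X^\circ+2Nq$. This proves (25). ∎

**Theorem 6.1.** Under Assumption 4.1, let $0<q\le1$ and consider any time-invariant tuning.

(i) We have $\mathcal X^\circ\ge c\min\{\gamma^2q,\sqrt q\}$.

(ii) If $\mathcal G$ is a path and $q\le n^{-2}$, then $\mathcal X^\circ\ge c\min\{n^2q\log n,\sqrt q\}$.

(iii) If $\mathcal G$ is a star, the tuning is standard and $q\le n^{-2}$, then $\mathcal X^\circ\ge c\min\{n^3q,\sqrt q\}$.

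*Proof.* We may assume the hypothesis of Lemma 6.2. Applying (21) to two nonadjacent sensors gives $\mathcal X^\circ\ge\mu_*^2\ge q/3$. In particular, it suffices to prove (ii) and (iii) for large $n$.

(i) With $N=1$, (25) gives $Q_{ij}\le C\sqrt{\mathcal X^\circ/q}\;\pi_j$. Summing over $j\in\mathcal N_i$ yields
$$C\sqrt{\mathcal X^\circ/q}\;\pi(\mathcal N_i)\ge1\qquad\text{for all }i.\tag{27}$$
By (1), $\gamma\le C\sqrt{\mathcal X^\circ/q}$.

(ii) Label the path in order. We may assume $\mathcal X^\circ\le n^3q$, so (27) gives $\pi(\mathcal N_i)\ge n^{-2}$ for large $n$. Since $\operatorname{tr}Q^k=\sum_i\pi_i(Q_{ii}^{(k)}/\pi_i)$, Jensen's inequality and (25) give
$$\sum_{k=1}^n(\operatorname{tr}Q^k)^2\le C(\mathcal X^\circ/q+n).\tag{28}$$

Let $\mathcal I(i,\ell)=\{j:|j-i|\le\ell\}$ and $P=\lfloor\frac12\log n\rfloor$. For $0\le p<P$, call $i$ *good at scale $p$* if
$$\pi(\mathcal I(i,2^{p+1}))\le2^{16}\,\pi(\mathcal I(i,2^p)).$$
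For each $i$, the $P$ successive ratios are at least one and have product at most $n^2\le2^{8P}$. So $i$ is good at no fewer than half of the scales. If $n_p$ counts the good vertices at scale $p$, then $\sum_pn_p\ge nP/2$.

An irreducible chain on a path is reversible. Let $\ell=2^p$, let $i$ be good at scale $p$, and put $f_j=(2\ell-|j-i|)_+$. Then
$$\frac{\frac12\sum_{j,j'}\pi_jQ_{jj'}(f_j-f_{j'})^2}{\sum_j\pi_jf_j^2}\le\frac{\pi(\mathcal I(i,2\ell))}{2\ell^2\pi(\mathcal I(i,\ell))}\le\frac{2^{15}}{\ell^2}.$$
Some residue class modulo $4\ell$ contains at least $n_p/(4\ell)$ good vertices. Their test functions have disjoint, nonadjacent supports. By Courant–Fischer, $Q$ has at least $n_p/(4\ell)$ eigenvalues not smaller than $1-2^{15}/\ell^2$.

For $p\ge8$ and even $k\in(\ell^2/4,\ell^2]$, it follows that $\operatorname{tr}Q^k\ge cn_p/\ell$. These ranges of $k$ are disjoint and lie in $[1,n]$. For large $n$, therefore,
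$$\sum_{k=1}^n(\operatorname{tr}Q^k)^2\ge c\sum_{p=8}^{P-1}n_p^2\ge\frac{c\,(nP/2-8n)^2}P\ge cn^2\log n.$$
Comparison with (28) proves (ii).

(iii) Here $Q=\mathcal A$ and $\pi_j=1/n$. The center gives some leaf $j$ weight at most $1/(n-1)$. Column $j$ sums to one, so $a_{jj}\ge1-1/(n-1)$. With $i=j$ and $N=n$, the left side of (25) is at least $cn^3$. ∎

**Corollary 6.1.** Under Assumption 4.2, on the path with $n\ge3$ vertices and for $0<q\le(n^2\log n)^{-2}$,
$$c\,n^2q\log n\le\mathcal X^*(\mathcal G,q)\le Cm\,n^2q\log n.$$

*Proof.* Combine Theorem 4.1 with Theorem 6.1(ii). ∎

**Remark 6.1.** Corollaries 5.1 and 6.1 show that, for fixed $m$, both ends of (24) are attained. On a star, $\gamma=1$ and $D=2$, so $\mathcal X^*\le Cmq$ for $q\le1/16$. By Theorem 6.1(iii), every standard tuning has excess at least $cn^3q$ when $q\le n^{-6}$. Standard tunings therefore cannot achieve Theorem 4.1 on all graphs.

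**Remark 6.2.** Take $m=n$ and $\varphi_{t,i}\equiv e_i$. Coordinate $j$ then evolves exactly as the first coordinate does under the constant relay at $j$. The proof of Theorem 6.1 uses only these coordinates. Its bounds thus hold for this single instance, even when the designer knows the regressors in advance.

## VII. Concluding Remarks

We determined the minimax excess error of diffusion FFLS for a Gaussian random walk under normalized cooperative excitation. For fixed dimension and $q\le\min\{D^{-4},1/\gamma\}$, it is governed by the fractional domination number up to a factor $\log D$, and this factor is necessary on paths. The lower bounds concern the worst case, in which the information about some direction is concentrated at one sensor at a time. They do not describe networks of identical sensors.

The sharp dependence on $m$ and the behavior for faster drift remain open. It would also be interesting to know whether switching the weights can remove the logarithm on every graph, and how much data-dependent weights can improve on Theorem 5.1.
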